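# Features Without an Oracle: Minimax One-vs-Rest Rates and the Optimality of Zipf's Law for Randomly Ranked Long-Tailed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

On long-tailed data, re-balancing harms feature learning, yet it helps once an oracle corrects each empirical class-conditional distribution (CCD). We determine how well the oracle's features can be learned without the oracle.

There are $L$ classes with arbitrary CCDs, and the counts $N_1\ge\dots\ge N_L$ are assigned to them in uniformly random order. The learner selects one of at most $2^D$ feature maps. A map is scored by its balanced one-vs-rest risk under the best heads from a family of VC dimension $V$. Suppose that $\ln L\lesssim V\le D$, that $D$ is at most a small constant times $L$, and that the counts satisfy a doubling condition. Then the minimax excess risk, in the worst case over head families, is
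$$\max_{D\le j\le L}\sqrt{\frac Dj\,\min\Big\{1,\frac V{N_j}\Big\}}$$
up to constants.

In the same range of $D,V,L$, a Zipf profile is a rate-optimal way to spend $N\ge LV\ln(L/D)$ examples, while balanced data needs $L/(D\ln(L/D))$ times as many, up to constants. For fixed $D$ and $V\ge2$, every class weighting is polynomially suboptimal on each power law $N_j=\lfloor (L/j)^\nu\rfloor$. We also prove a dimension-free upper bound for the multiclass softmax loss with bounded heads and weight decay.

## 1 Introduction

Long-tailed recognition asks for a model that treats all classes equally, although most classes have few training examples. The direct response is to re-balance the training objective. Kang et al. (2020) found that this damages the learned features, which are better when trained on the imbalanced data as it is.

The paper on Distributionally Robust Augmentation (Anonymous, n.d.) attributes the damage to *CCD shift*, the gap between the empirical and true distributions of a class. Its evidence comes from *removing shift sampling*, which keeps the label frequencies but draws each class from a much larger pool. Under this oracle the order reverses, and re-balanced features win (its Section 3.4 and Table 1). The oracle is unavailable in practice. How close can a learner come to its features using the long-tailed sample alone?

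Our starting point is that the oracle experiment can be run on the frequent classes. We subsample such a class to the size of a rarer one and record how its training score changes. If frequency is unrelated to the CCD, these changes estimate the correction that the rarer classes need. Repeating this at every scale turns out to be optimal.

All our results assume randomly ranked classes and a finite feature class. They concern features evaluated with their best heads. Our contributions are as follows.

- We determine the worst-case error of every class weighting, for fixed model complexity and up to an additive $O(L^{-1/2})$. On Zipf data this gives, in the worst case, both the advantage of imbalanced features and its reversal under the oracle.
- We determine the minimax one-vs-rest rate, without logarithmic loss, for doubling profiles when $C_0\ln L\le V\le D\le c_0^2L$. Here $c_0,C_0$ are absolute constants. A version of the lower bound with logarithmic losses holds for every head family, including linear heads.
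- In the same range, we show that Zipf's law is a rate-optimal allocation of a large enough sample budget, and that equal allocation is not.
- We extend the upper bound to regularized softmax with bounded heads, in any feature dimension.

## 2 Related work

### 2.1 Long-tailed recognition

**Re-balancing and decoupling.** Besides the experiments above, Zhang et al. (2026) report that long-tailed allocation benefits encoder adaptation more than balanced allocation when tail support is lowest. Chatterji et al. (2023) prove that undersampling is minimax optimal in a two-class nonparametric problem. Xia and Klusowski (2026) analyze imbalance as transfer learning. We study many classes that share a feature map, where undersampling is polynomially suboptimal.

**Shared representations.** The bounds of Baxter (2000) and Maurer et al. (2016) have a term of order $n^{-1/2}$ for fitting heads on $n$ examples per task. Aliakbarpour et al. (2024) show that a bounded number of examples per task suffices in realizable problems. Their agnostic guarantees still use a number that grows like $\varepsilon^{-2}$. We assume no realizability. In the setting of Corollary 5, with about $D/\varepsilon^2$ classes, an average of $O(V\ln(1/\varepsilon))$ examples per class suffices. Equal counts require $\Omega(V/\varepsilon^2)$.

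### 2.2 Incidental parameters and multilevel estimation

Class heads are incidental parameters in the sense of Neyman and Scott (1948). Jackknife corrections (Dhaene and Jochmans, 2015) and moment methods (Tian et al., 2017) reduce the resulting bias.

Our telescoping sum is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Blanchet and Glynn (2015) and Giles and Goda (2019) apply it to optimal values under regularity or margin conditions. Lemaire and Pagès (2017) combine it with Richardson extrapolation. Spending equally on each level is a standard allocation for that estimator, and here it becomes Zipf's law. Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011).

What we add is the optimal rate among all learners, as a function of the count profile. The upper bound rests on Lemma 9, which controls the extrapolated bias across all scales without smoothness or margin conditions.

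## 3 Class-conditional distribution shift in feature learning

### 3.1 Problem setup

Fix a *profile* $N_1\ge\dots\ge N_L\ge1$ with $L\ge2$, and arbitrary distributions $Q_1,\dots,Q_L$ on an input space $\mathcal X$. Let $\pi$ be a uniform random permutation. Class $j$ has CCD $P_j=Q_{\pi(j)}$ and supplies $N_j$ independent examples. This models a benchmark made by down-sampling its classes in random order. It also covers CCDs drawn independently from a common law. Write $\bar P=\frac1L\sum_jP_j$.

Let $\Phi$ be a set of at most $2^D$ maps $\mathcal X\to\mathcal Z$, where $D$ is an integer with $1\le D\le L$. Let $\mathcal H$ be a family of subsets of $\mathcal Z$, called *heads*, of VC dimension at most $V$, where $V\ge1$. We take $\mathcal H$ countable to avoid measurability issues.

Heads $h_1,\dots,h_L$ predict the label set $\{j:\phi(x)\in h_j\}$. We charge for missing the true label and for the fraction of labels predicted. With the shift removed and the classes balanced, the risk of $\phi$ is
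$$R(\phi)=\frac1L\sum_{j}\inf_{h\in\mathcal H}\big[P_j(\phi\notin h)+\bar P(\phi\in h)\big]=1-S(\phi),$$
where
$$S(\phi)=\frac1L\sum_j\sup_{h}\,(P_j-\bar P)(\phi\in h).\tag{1}$$
The *excess risk* of a learner $\hat\phi$ is $\mathbb E R(\hat\phi)-\min_\Phi R$. Up to a factor between 1 and 2, this is the excess macro-averaged one-vs-rest balanced error.

Define
$$\mathcal M(\mathcal H)=\sup_{\mathcal X,\Phi}\ \inf_{\hat\phi}\ \sup_{Q_1,\dots,Q_L}\Big\{\mathbb E R(\hat\phi)-\min_\Phi R\Big\},$$
and let $\mathcal M$ be its supremum over head families of VC dimension at most $V$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.2 Analyzing re-balancing methods

Let $\hat P_j$ be the empirical CCD of class $j$, and let $P^{\rm b}=\frac1L\sum_j\hat P_j$. Given weights $w_j\ge0$ that sum to one, *weighted training* maximizes
$$\sum_jw_j\sup_h\,(\hat P_j-P^{\rm b})(\phi\in h).$$
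Re-balancing uses $w_j=1/L$, and ordinary imbalanced training uses $w_j\propto N_j$. Undersampling amounts to reducing the $N_j$.

**Proposition 1.** *Suppose that $\mathcal H$ shatters two points, and put $b(w)=\sum_jw_jN_j^{-1/2}+\|w\|_2$. The excess risk of weighted training, in the worst case over $\Phi$ and the CCDs, lies between*
$$c\,b(w)-CL^{-1/2}\qquad\text{and}\qquad C_{D,V}\,b(w).$$
*If every $\hat P_j$ is replaced by $P_j$, the same holds with $b(w)=\|w\|_2$.*

The first term of $b(w)$ is the cost of CCD shift. The second is the cost of relying on few classes. No weighting makes both terms small enough.

**Corollary 2.** *Fix $D$, a VC family $\mathcal H$ that shatters two points, and $\nu>0$. For $N_j=\lfloor(L/j)^\nu\rfloor$ and $L\to\infty$, the best weights have worst-case excess risk $\Theta(L^{-\nu/(2+2\nu)})$. For $\nu=1$ the worst-case excess risks are as follows.*

| Weights | With CCD shift | Shift removed |
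|---|---|---|
| Re-balanced | $\Theta(1)$ | $0$ |
| Proportional to $N_j$ | $\Theta(1/\ln L)$ | $\Theta(1/\ln L)$ |
| Best possible | $\Theta(L^{-1/4})$ | $0$ |

The first two rows show the reversal observed by Anonymous (n.d.).

## 4 Multilevel training against CCD shift

### 4.1 Measuring the shift on frequent classes

Reserve the first $r=\lceil N_L/2\rceil$ examples of every class, and let $\hat P$ be the empirical distribution of this pool. Set
$$J_0=L,\qquad J_l=\#\{j:N_j\ge2\cdot4^l\}\quad(l\ge1),\qquad K=\max\{l:J_l\ge D\}.$$
Let $\hat P_{j,l}$ be the empirical distribution of the first $4^l$ unreserved examples of class $j$, when they exist. Define
$$\hat F_{j,l}(\phi)=\sup_h\,(\hat P_{j,l}-\hat P)(\phi\in h),\qquad T_{j,0}=0,\qquad T_{j,l}=2\hat F_{j,l}-\hat F_{j,l-1}\quad(l\ge1).$$
*Multilevel training* selects a maximizer of
$$\hat S(\phi)=\sum_{l=1}^K\frac1{J_l}\sum_{j\le J_l}\big(T_{j,l}(\phi)-T_{j,l-1}(\phi)\big).\tag{2}$$
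Each class is thus fitted at several sample sizes, with a separate head each time.

### 4.2 The minimax rate

Put
$$a_j=\min\big\{1,\sqrt{V/N_j}\big\},\qquad \rho(J)=\max_{D\le j\le J}a_j\sqrt{D/j},\tag{3}$$
with $\rho(J)=0$ for $J<D$.

**Theorem 3 (Upper bound).** *In the setting of Section 3.1, for every profile, multilevel training has excess risk at most*
$$C\rho(L)\Big(1+\sqrt{\frac{\ln L}V}\Big)+C\sqrt{\frac V{LN_L}}.$$
*The last term can be dropped when $V\le D$.*

**Theorem 4 (Lower bounds).** *There are absolute constants $c_0\in(0,\frac12)$ and $C_0$ such that the following hold for every profile.*

*(a) If $V\ge C_0\ln L$, then $\mathcal M\ge c\,\rho(c_0L)$.*

*(b) If $\mathcal H$ has VC dimension exactly $V\ge2$, then $\mathcal M(\mathcal H)\ge c\Lambda^{-1}\rho(c_0L/\Lambda^2)$, where $\Lambda=\ln(LV)$.*

Formula (3) has a simple reading. A difference of order $a_j$ in the score of a class can be hidden from all classes beyond rank $j$. Its average must then be learned from $j$ classes, for $2^D$ features at once.

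On the profiles of Corollary 2, with $D$ and $\mathcal H$ fixed, the two theorems give the minimax rate $L^{-\min\{\nu,1\}/2}$ up to logarithms. This is polynomially smaller than $L^{-\nu/(2+2\nu)}$ for every $\nu>0$. For $\nu=1$, multilevel training achieves $O(\sqrt{\ln L/L})$, although half of the classes have a single example.

### 4.3 Which profile is best?

**Corollary 5.** *Suppose that $C_0\ln L\le V\le D\le c_0^2L$.*

*(a) If the profile is doubling, meaning that $N_j\le\kappa N_{\min\{2j,L\}}$ for all $j$, then*
$$c_\kappa\,\rho(L)\le\mathcal M\le C\rho(L).$$

*(b) Let $H=\ln(L/D)$ and $N\ge LVH$. Over all profiles with at most $N$ examples, the smallest value of $\mathcal M$ is*
$$\Theta\big(\sqrt{DVH/N}\big).$$
*This order is attained by the shifted Zipf profile $N_j=\lfloor N/(2H(j+D))\rfloor$. The balanced profile $N_j=\lfloor N/L\rfloor$ has $\mathcal M=\Theta(\sqrt{LV/N})$.*

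So in this model, a long tail is better for feature learning than a balanced dataset of the same size once $L/D$ is large. This remains true if the balanced dataset is given to the best possible learner.

### 4.4 The multiclass softmax loss

Suppose now that each $\phi\in\Phi$ maps into the unit ball of $\mathbb R^d$. For $B,\gamma>0$, the oracle's regularized cross-entropy, minus $\ln L$, is
$$R_{\rm sm}(\phi)=\min_{\|W_j\|\le B}\frac1L\sum_j\Big[\mathbb E_{P_j}\Big(\ln\frac1L\sum_ke^{\langle W_k,\phi\rangle}-\langle W_j,\phi\rangle\Big)+\frac\gamma2\|W_j\|^2\Big].$$
The normalizer couples the classes. We treat it as a second shared parameter.

Let $\mathcal U$ be the closed convex hull of the functions $z\mapsto e^{\langle W,z\rangle}$, $\|W\|\le B$, on the unit ball. For $u\in\mathcal U$, set
$$F_{\phi,u}(\mu)=\max_{\|W\|\le B}\Big[\langle W,\mu\rangle-\mathbb E_{\hat P}\frac{e^{\langle W,\phi\rangle}}{u(\phi)}-\frac\gamma2\|W\|^2\Big].$$
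Put $\hat\mu_{j,0}=0$ and $\hat\mu_{j,l}=\mathbb E_{\hat P_{j,l}}\phi$ for $l\ge1$. Let $\hat S(\phi,u)$ be $F_{\phi,u}(0)$ plus the sum (2), computed with $T_{j,l}=F_{\phi,u}(\hat\mu_{j,l})$. Choose $(\hat\phi,\hat u)$ to minimize $\mathbb E_{\hat P}\ln u(\phi)-\hat S(\phi,u)$.

**Theorem 6.** *For randomly ranked classes, $|\Phi|\le2^D$ and $D\le L$,*
$$\mathbb E R_{\rm sm}(\hat\phi)-\min_\Phi R_{\rm sm}\le C_{B,\gamma}\max_{D\le j\le L}\sqrt{\frac{D\ln L}{jN_j}},$$
*where $C_{B,\gamma}$ does not depend on $d$.*

## 5 Conclusion

For randomly ranked classes, the cost of CCD shift to one-vs-rest feature learning is governed by the products $jN_j$. Weighted training misses this rate on power laws. Multilevel training attains it in the range of Corollary 5, and Zipf's law equalizes the products.

The results require more classes than bits of feature complexity. They do not remove the error of tail heads that are later fitted on few examples, and they do not cover top-1 error. The softmax constant is exponential in $B$, and we prove no matching softmax lower bound.

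## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

Anonymous. Beyond re-balancing: Distributionally robust augmentation against class-conditional distribution shift in long-tailed recognition. Manuscript, n.d.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

B. Bercu, B. Delyon, and E. Rio. *Concentration Inequalities for Sums and Martingales*. Springer, 2015.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

N. Chatterji, S. Haque, and T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. *TMLR*, 2023.

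V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 2014.

G. Dhaene and K. Jochmans. Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies*, 2015.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

M. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 2019.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

B. Kang et al. Decoupling representation and classifier for long-tailed recognition. *ICLR*, 2020.

V. Lemaire and G. Pagès. Multilevel Richardson–Romberg extrapolation. *Bernoulli*, 2017.

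O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

E. Xia and J. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

Z. Zhang, J. Li, T. Lei, Y. Zhang, and K. Yang. Beyond scarcity: When encoder adaptation is worthwhile. arXiv:2610.41213, 2026.

## A Proofs

We use two known results. The subgaussian norm is denoted by $\|\cdot\|_{\psi_2}$.

**Lemma 7** (Bercu et al., 2015, Theorem 4.3). *Let $Z=\sum_jA_{j,\pi(j)}$, where $\pi$ is a uniform permutation of $\{1,\dots,L\}$. If $\frac1L\sum_{i,j}A_{j,i}^2\le s^2$ and $|A_{j,i}|\le b$, then*
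$$\Pr(|Z-\mathbb EZ|\ge t)\le4\exp\big(-ct^2/(s^2+bt)\big).$$

Hence the expected maximum of $2^D$ such deviations is at most $C(s\sqrt D+bD)$.

**Lemma 8** (Haussler, 1995; Vershynin, 2018, Chapter 8; Chernozhukov et al., 2014, Corollary 5.1). *On a countable family of VC dimension at most $V$, let $\mathbb G_m$ be the empirical process of $m$ draws from $P$, and let $\mathbb G$ be the centered Gaussian process with the same covariance. Let $0<\delta\le\frac12$ and $\lambda=\ln(1/\delta)$.*

1. *There is a $\delta$-net in $L^2(P)$ of size at most $e^{CV\lambda}$.*
2. *Both $\mathbb E\sup|\mathbb G_m|$ and $\mathbb E\sup|\mathbb G|$ are at most $C\sqrt V$.*
3. *For either process, the expected largest increment over pairs at distance at most $\delta$ is at most $C(\delta\sqrt{V\lambda}+V\lambda/\sqrt m)$.*

The symmetrization proof of item 2 needs only independence. Combined with bounded differences, it shows that the empirical distribution $\hat Q$ of $m$ independent points satisfies
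$$\mathbb E\max_\phi\sup_h\big|(\hat Q-\mathbb E\hat Q)(\phi\in h)\big|\le C\sqrt{(D+V)/m}.\tag{4}$$

### A.1 Proofs of Proposition 1 and Corollary 2

**Upper bound.** By (4), replacing each $\hat P_j$ by $P_j$ changes the objective uniformly by at most $C_{D,V}\sum_jw_jN_j^{-1/2}$ in expectation. Replacing $P^{\rm b}$ by $\bar P$ costs at most $C_{D,V}L^{-1/2}\le C_{D,V}\|w\|_2$. This follows from Jensen's inequality and (4), applied to one random example from each class.

What remains, after subtracting $S(\phi)$, is $\sum_j(w_j-\frac1L)\sup_h(P_j-\bar P)(\phi\in h)$. This permutation sum has mean zero and variance at most $2\|w\|_2^2$. There are at most $2^D$ features, and the excess risk is at most twice the expected uniform error.

For the lower bounds, let $\mathcal X=\{0,1\}^2$. The features $\phi_1,\phi_2$ are the coordinates, with values identified with two shattered points. Each supremum over heads is then the absolute difference of two Bernoulli means.

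**The cost of shift.** Let $\phi_1$ be a fair coin in every class. Let $\phi_2$ have mean $t$ in $\lfloor L/2\rfloor$ classes and mean zero in the others. Then $S(\phi_1)=0$ and $S(\phi_2)\ge4t/9$. The expected training score of $\phi_2$ is at most $2t$.

The training score of $\phi_1$ is $Y=\sum_jw_j|Y_j|$, where $Y_j$ is a Rademacher sum of variance at least $1/(16N_j)$. Khintchine's inequality gives
$$\mathbb EY\ge c\sum_jw_jN_j^{-1/2},\qquad (\mathbb EY^2)^{1/2}\le\sqrt2\,\mathbb EY.$$
By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $1/8$. Take $t=\mathbb EY/64$. By Markov's inequality, the score of $\phi_2$ reaches $\mathbb EY/2$ with probability at most $1/16$. So $\phi_1$ is selected with probability at least $1/16$, and the excess risk is at least $c\sum_jw_jN_j^{-1/2}$.

**The cost of relying on few classes.** Let the CCDs be point masses at $(x_j,x_j')$. Draw all coordinates independently, with means $p=\frac14$ and $p'=\frac14+t$, where $t\le\frac18$. The variable
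$$\Delta=\sum_jw_j\big(|x_j-p|-|x'_j-p'|\big)$$
has mean $-(t-2t^2)\in[-t,-3t/4]$. Its variance is at least $c\|w\|_2^2$, and its fourth central moment is at most $C\|w\|_2^4$. Hence $\Pr(\Delta-\mathbb E\Delta\ge c_1\|w\|_2)\ge c_1$ for an absolute $c_1\in(0,\frac14]$.

Take $t=c_1\|w\|_2/2$. If $\|w\|_2\ge CL^{-1/2}$, Chebyshev's inequality puts both coordinate averages within $t/20$ of their means, except with probability $c_1/2$. Thus, with probability at least $c_1/2$, the learner selects $\phi_1$ while $S(\phi_2)-S(\phi_1)\ge t/2$. The excess risk is at least $c\|w\|_2$. Point masses have no CCD shift, so this bound also holds under the oracle. Proposition 1 follows.

**Power laws.** Let $J=\lceil L^{\nu/(1+\nu)}\rceil$. If the first $J$ classes carry at least half the weight, then $\|w\|_2\ge\frac12J^{-1/2}$. Otherwise $\sum_jw_jN_j^{-1/2}\ge\frac12(J/L)^{\nu/2}$. Uniform weights on the first $J$ classes attain this common order.

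For $\nu=1$, uniform weights on all classes have $b(w)\asymp1$. For $w_j\propto N_j$, both terms of $b(w)$ have order $1/\ln L$. Finally, under the oracle, uniform weights give exactly the objective $S$. ∎

### A.2 The bias across scales

**Lemma 9.** *Let $\mathcal A$ be a countable family of VC dimension at most $V$, and let $o:\mathcal A\to\mathbb R$ be bounded. Put $F(P)=\sup_{h\in\mathcal A}[P(h)+o(h)]$ and*
$$g_m=\sqrt m\,\big(\mathbb EF(P^{(m)})-F(P)\big),$$
*where $P^{(m)}$ is the empirical distribution of $m$ draws from $P$. Then*
$$\sum_{l:\,4^l>V}|g_{4^l}-g_{4^{l-1}}|\le C\sqrt V.$$

*Proof.* Set $\Delta(h)=P(h)+o(h)-F(P)$, so that $\sup\Delta=0$. Then
$$g_m=\mathbb E\sup_h\big[\sqrt m\,\Delta(h)+\mathbb G_m(h)\big].$$
Define $g_m^*$ in the same way with $\mathbb G$ in place of $\mathbb G_m$. Both quantities lie in $[0,C\sqrt V]$. Since $\Delta\le0$, the sequence $g^*_m$ is nonincreasing, so its total variation is at most $C\sqrt V$. It therefore suffices to prove
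$$|g_m-g_m^*|\le C\sqrt V\,(V/m)^{1/8}.\tag{5}$$
This is immediate for $m\le16V$.

For larger $m$, take $\delta=(V/m)^{1/4}$ and a net $h_1,\dots,h_M$ from Lemma 8. Assign each $h$ to a nearest net point, and let $d_k$ be the supremum of $\sqrt m\,\Delta$ on the $k$th cell. For $X=\mathbb G_m$ or $\mathbb G$, replacing the supremum by $\max_k[d_k+X(h_k)]$ costs at most
$$C\big(\delta\sqrt{V\lambda}+V\lambda/\sqrt m\big)$$
in expectation. This is within (5).

We compare the finite maxima by Lindeberg's method, as in Chatterjee (2005). Let
$$f(x)=t^{-1}\ln\sum_ke^{t(d_k+x_k)},\qquad t=(V\sqrt m)^{1/3}\le\sqrt m.$$
The function $f$ is within $t^{-1}\ln M$ of the maximum. Its gradient $p(x)$ is a probability vector. Its third derivative in direction $y$ is $t^2$ times the third central moment of $y$ under $p(x)$, and so is bounded in absolute value by $8t^2\sum_kp_k(x)|y_k|^3$. For $0\le s\le1$, Jensen's inequality gives
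$$p_k(x+sy)\le p_k(x)\,e^{tsy_k}\sum_ip_i(x)\,e^{-tsy_i}.$$

Replace the $m$ independent summands of $(\mathbb G_m(h_k))_k$, one at a time, by Gaussian vectors with the same covariance. The first two Taylor terms cancel. For either kind of summand $y$,
$$\mathbb E\,|y_k|^3e^{t|y_k|+t|y_i|}\le Cm^{-3/2}\qquad\text{for all }i,k,$$
because $t\le\sqrt m$. The sum $x$ of the other summands is independent of $y$, so each replacement costs at most $Ct^2m^{-3/2}$. The expected maxima therefore differ by at most
$$C\big(V\lambda/t+t^2/\sqrt m\big)\le C\lambda\sqrt V\,(V/m)^{1/6}.$$
This proves (5). ∎

### A.3 Proof of Theorem 3

Generate an infinite sample from each $Q_i$ before drawing $\pi$. The pool is then independent of $\pi$ and of the unreserved examples. Condition on the pool, and put
$$F_\phi(P)=\sup_h\,(P-\hat P)(\phi\in h),\qquad\tilde S(\phi)=\frac1L\sum_jF_\phi(P_j).$$
Write $\rho=\rho(L)$, and note that $\sqrt{D/(LN_L)}\le\rho\le1$. By (4), on average over the pool,
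$$\mathbb E\max_\phi|\tilde S-S|\le C\rho+C\sqrt{V/(LN_L)}.$$
The last term is at most $C\rho$ if $V\le D$. The excess risk is at most $2\,\mathbb E\max_\phi|\hat S-S|$, so it remains to bound $\hat S-\tilde S$.

**Step 1: the coefficients.** Let $\omega_l\in\mathbb R^L$ be the uniform probability vector on $\{1,\dots,J_l\}$. Put $e_l=\omega_l-\omega_{l+1}$ for $l<K$, and $e_K=\omega_K$. Summation by parts and $\sum_le_l=\omega_0$ give
$$\hat S-\tilde S=\sum_{l=0}^K\sum_{j\le J_l}e_l(j)\big(T_{j,l}-F_\phi(P_j)\big).\tag{6}$$
Since $\langle\omega_l,\omega_{l'}\rangle=1/J_{\min\{l,l'\}}$, the vectors $e_0,\dots,e_{K-1}$ are orthogonal. Each has coordinate sum zero and squared norm $1/J_{l+1}-1/J_l$.

Put $I_l=J_{l+1}$ for $l<K$, and $I_K=J_K$. Then $I_l\ge D$, and both $\|e_l\|_2^2$ and $\|e_l\|_\infty$ are at most $1/I_l$. Let $\alpha_l=\min\{1,2^{-l}\sqrt V\}$.

If $l<K$ and $e_l\ne0$, the rank $j=J_{l+1}+1$ satisfies $D\le j\le\min\{L,2I_l\}$ and $N_j<8\cdot4^l$. Hence $\alpha_l^2\le8a_j^2$. Likewise $N_D<8\cdot4^K$, so $\alpha_K^2\le8\rho^2$. For every nonzero $e_l$ we obtain
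$$\alpha_l^2/I_l\le16\rho^2/D,\qquad\alpha_l/I_l\le4\rho/D.\tag{7}$$
Using $\sum_{l<K}(1-J_{l+1}/J_l)\le\ln L$, we also get
$$\sum_l\alpha_l^2\|e_l\|_2^2\le16(1+\ln L)\rho^2/D.\tag{8}$$

Define $q_j=\sum_l2^{-l}|e_l(j)|$. For $l<l'$, the value $|e_l(j)|$ equals $\|e_l\|_2^2$ on the support of $e_{l'}$. Also $\|e_{l'}\|_1\le2$. Expanding the square therefore gives
$$\|q\|_2^2\le5\sum_l4^{-l}\|e_l\|_2^2.\tag{9}$$

Call a level *low* if $4^l\le V$, and *high* otherwise. If $K$ is low, then $\rho^2\ge1/8$ and the theorem is trivial. Assume that $K$ is high. Let $l_*$ be the largest low level with $e_{l_*}\neq0$. For fixed $j$, the sequence $\omega_l(j)$ is nondecreasing until it drops to zero. Together with (7), this gives
$$\sum_{\rm low}\|e_l\|_2^2\le\frac1{I_{l_*}}\le\frac{16\rho^2}D,\qquad\sum_{\rm low}|e_l(j)|\le\frac2{I_{l_*}}\le\frac{8\rho}D.\tag{10}$$
If there is no such $l_*$, both sums vanish.

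**Step 2: the bias.** Write $T_{j,l}-F_\phi(P_j)=\beta_l(P_j)+\xi_{j,l}$, where $\beta_l(P_j)$ is the conditional mean given $\pi$. Always $|\beta_l|\le4$. At high levels, in the notation of Lemma 9,
$$\beta_l(P)=2^{1-l}(g_{4^l}-g_{4^{l-1}}).$$
That lemma yields
$$\sum_{\rm high}|\beta_l(P)|/\alpha_l\le C\qquad\text{for every }P\text{ and }\phi.\tag{11}$$

The bias part of (6) is the permutation sum $\sum_jf_j(Q_{\pi(j)})$, where $f_j(P)=\sum_le_l(j)\beta_l(P)$. Its mean is $\frac1L\sum_i\beta_K(Q_i)$, whose absolute value is at most $C\alpha_K\le C\rho$. Orthogonality, (7), (10) and (11) give
$$\sum_jf_j(P)^2\le2\sum_l\|e_l\|_2^2\,\beta_l(P)^2\le\frac{C\rho^2}D,\qquad|f_j(P)|\le\frac{C\rho}D.$$
By Lemma 7, the expected maximum over $\Phi$ of the absolute bias part is at most $C\rho$.

**Step 3: the noise.** Given $\pi$, the variables $\sum_le_l(j)\xi_{j,l}$ are centered and independent across $j$. Bounded differences give $\|\xi_{j,l}\|_{\psi_2}\le C2^{-l}$. The noise part of (6) thus has subgaussian norm at most $C\|q\|_2$.

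At high levels $4^{-l}=\alpha_l^2/V$. So (8)–(10) imply
$$\|q\|_2^2\le\frac{C\rho^2}D\Big(1+\frac{\ln L}V\Big).$$
The expected maximum of the absolute noise part over $\Phi$ is at most $C\sqrt D\,\|q\|_2$. This completes the proof. ∎

### A.4 Proof of Theorem 4

Fix $2v$ distinct points $z_{x,\pm}\in\mathcal Z$, for $1\le x\le v$, and fix $\sigma\in(0,1]$. For $\theta\in[-1,1]^v$, let
$$P_\theta(z_{x,\pm})=\frac{1\pm\sigma\theta_x}{2v}.$$
For $\theta\in\mathbb R^v$, define
$$G(\theta)=\max_{h\in\mathcal H}\frac1{2v}\sum_x\theta_x\big(\mathbf 1\{z_{x,+}\in h\}-\mathbf 1\{z_{x,-}\in h\}\big).$$
Then $\sup_h(P_\theta-P_{\theta'})(h)=\sigma G(\theta-\theta')$, and $|G(\theta)-G(\theta')|\le\|\theta-\theta'\|_1/(2v)$.

**Lemma 10.** *Let $\Pi_0,\Pi_1$ be mean-zero laws on $[-1,1]^v$ with $\mathbb E_{\Pi_1}G-\mathbb E_{\Pi_0}G\ge\Gamma>0$. Let $D\le J\le c\Gamma^2L$. Suppose that the two mixtures $\int P_\theta^{\otimes N_J}d\Pi_b(\theta)$, $b=0,1$, are within $1/(20L)$ in total variation. Then $\mathcal M(\mathcal H)\ge c\,\sigma\Gamma\sqrt{D/J}$.*

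*Proof.* Let $\mathcal X$ be the product of $2^D$ copies of the $2v$ points, and let $\Phi$ be its coordinate maps. Choose $\phi^*$ uniformly from $\Phi$, and put $\eta=\frac14\sqrt{D/J}$.

Independently for every class $j$ and feature $\phi$, draw a bit $b_{j,\phi}$ and then $\theta_{j,\phi}\sim\Pi_{b_{j,\phi}}$. The bit has mean $\frac12+\eta$ if $\phi=\phi^*$, and mean $\frac12$ otherwise. Set $P_j=\bigotimes_\phi P_{\theta_{j,\phi}}$. The classes are exchangeable, so this is a mixture of instances of our model.

*The feature $\phi^*$ is hard to find.* Making the bits fair for all $j>J$ changes the law of the data by at most $1/20$ in total variation. After this change, let $\ell_\phi$ be the likelihood ratio of the bits when $\phi^*=\phi$, relative to the model in which all bits are fair. Under the fair model,
$$\mathbb E\ell_\phi^2=(1+4\eta^2)^J\le e^{D/4}.$$
By Cauchy–Schwarz, the probability of identifying $\phi^*$ after the change is
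$$2^{-D}\sum_\phi\mathbb E\big[\ell_\phi\mathbf 1\{\hat\phi=\phi\}\big]\le(e^{1/4}/2)^{D/2}<0.81.$$
So in the original model, every learner has $\Pr(\hat\phi\ne\phi^*)\ge1/10$.

*Missing it is costly.* Let $\bar\theta_\phi=\frac1L\sum_j\theta_{j,\phi}$. Then
$$S(\phi)=\frac\sigma L\sum_jG(\theta_{j,\phi}-\bar\theta_\phi).$$
Condition on $\phi^*$ and put $s_\phi=\sigma\mathbb EG(\theta_{1,\phi})$. We have $s_{\phi^*}-s_\phi\ge\sigma\eta\Gamma$ for $\phi\ne\phi^*$.

By Hoeffding's inequality, each coordinate of $\bar\theta_\phi$ has subgaussian norm at most $CL^{-1/2}$. So does the centered average of the $G(\theta_{j,\phi})$. The Lipschitz bound on $G$ now gives
$$\mathbb E\max_\phi|S(\phi)-s_\phi|\le C\sigma\sqrt{D/L}.$$
The excess risk is therefore at least $\sigma\eta\Gamma/10-C\sigma\sqrt{D/L}$. The first term dominates when $J\le c\Gamma^2L$ with $c$ small enough. ∎

**Proof of (a).** Take $v=V$ and $k=\lfloor c_2V\rfloor$. Apply Carathéodory's theorem to the vector of all Walsh characters of degrees $1$ to $k$. This gives a $k$-wise uniform law $\Pi_0$ on $\{\pm1\}^V$ whose support $\Theta_0$ has at most $\sum_{i\le k}\binom Vi$ points. Choose the absolute constant $c_2$ so small that $|\Theta_0|^2<e^{V/8}$.

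By Hoeffding's inequality and a union bound, some sign vector $s$ satisfies
$$\langle\theta,s\circ\theta'\rangle\le V/2\qquad\text{for all }\theta,\theta'\in\Theta_0,$$
where $\circ$ is the coordinatewise product. Let $\Pi_1$ be the image of $\Pi_0$ under multiplication by $s$, and let $\Theta_1$ be its support. It is also $k$-wise uniform.

Let $\mathcal H$ consist of the sets $\{z_{x,\theta_x}:x\le V\}$ with $\theta\in\Theta_1$. Its VC dimension is at most $\log_2|\Theta_1|\le V$. We have $G=\frac12$ on $\Theta_1$ and $G\le\frac14$ on $\Theta_0$, so we can take $\Gamma=\frac14$.

Fix $J$ with $D\le J\le c_0L$. Put $n=N_J$ and $\sigma^2=\min\{1,k/(8n)\}$, so that $\sigma\ge ca_J$. Relative to the uniform law, the squared $L^2$ distance between the two mixture densities is
$$\iint\Big(1+\frac{\sigma^2\langle\theta,\theta'\rangle}V\Big)^n d(\Pi_1-\Pi_0)(\theta)\,d(\Pi_1-\Pi_0)(\theta').$$
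The terms of degree at most $k$ vanish. The rest is at most
$$4\sum_{i>k}\binom ni\sigma^{2i}\le4\sum_{i>k}(e/8)^i\le4\cdot2^{-k}.$$
The total variation distance is thus at most $2^{-k/2}$. This is at most $1/(20L)$ when $C_0$ is large. Apply Lemma 10 and maximize over $J$.

**Proof of (b).** Take $v=\lfloor V/2\rfloor$ and choose the $2v$ points from a shattered set. Then $G(\theta)=\|\theta\|_1/(2v)$. Let $k$ be the least even integer with $k\ge2\log_2(40LV)$, so that $k\asymp\Lambda$.

There are two symmetric laws on $[-1,1]$ whose moments agree through degree $k$ and whose first absolute moments differ by at least $c/k$ (Cai and Low, 2011, Lemma 1, with Bernstein's approximation bound for $|x|$). Let $\Pi_0,\Pi_1$ be their $v$-fold products, ordered so that we can take $\Gamma=c/k$.

Fix $J$ with $D\le J\le c_0L/\Lambda^2$. Put $n=N_J$, $n'=8(n+k)$ and $\sigma^2=\min\{1,kv/(8n')\}$. Again $\sigma\ge ca_J$.

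Draw a Poisson$(n')$ number of examples. Under either mixture, the counts at different pairs $z_{x,\pm}$ are independent. For one pair, the likelihood ratios relative to $\theta_x=0$ have inner product $e^{\tau\theta_x\theta'_x}$, where $\tau=n'\sigma^2/v\le k/8$. The squared $L^2$ distance between the mixtures for that pair is therefore at most
$$4\sum_{i>k}\tau^i/i!\le4\cdot2^{-k}.$$
The Poisson sample has fewer than $n$ points with probability at most $e^{-k}$. Hence the mixtures for $n$ examples are within $v2^{-k/2}+e^{-k}\le1/(20L)$ in total variation. Apply Lemma 10 and maximize over $J$. ∎

### A.5 Proof of Corollary 5

Under the hypotheses, Theorems 3 and 4 give
$$c\,\rho(c_0L)\le\mathcal M\le C\rho(L).$$
Let $J=\lfloor c_0L\rfloor\ge D$.

(a) A bounded number of doublings takes $J$ to $L$, so $a_L\le C_\kappa a_J$. Hence $\rho(L)\le C_\kappa\rho(J)$.

(b) We have $\sum_{j=D}^J1/j\ge\ln(c_0L/D)\ge H/2$. Every profile with at most $N$ examples therefore has a rank $j\in[D,J]$ with $jN_j\le2N/H$. Since $N\ge LVH$,
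$$\rho(J)^2\ge\min\Big\{\frac DL,\frac{DVH}{2N}\Big\}=\frac{DVH}{2N}.$$

The Zipf profile meets the budget because $\sum_j1/(j+D)\le\ln(1+L/D)\le2H$. Its counts are positive, since we may take $C_0$ large enough that $V\ge4$. For $j\ge D$ it has $N_j\ge N/(8Hj)$, so $\rho(L)^2\le8DVH/N$.

For the balanced profile, $\rho(J)=\rho(L)=a_D\asymp\sqrt{LV/N}$. ∎

### A.6 Proof of Theorem 6

Use the coefficients of Section A.3 with $V=1$. Then $\rho=\max_{D\le j\le L}\sqrt{D/(jN_j)}$ and $\alpha_l=2^{-l}$. Step 1 of that section, through (9), gives
$$2^{-K}\le C\rho,\qquad\|q\|_2\le C\rho\sqrt{\ln L/D}.\tag{12}$$

**Separating the classes.** The normalizer contributes $\mathbb E_{\bar P}\ln u_W(\phi)$ to $R_{\rm sm}$, where $u_W=\frac1L\sum_ke^{\langle W_k,\cdot\rangle}\in\mathcal U$. Let $\tilde R$ be the objective obtained by using $\hat P$ in this term.

Every $u\in\mathcal U$ takes values in $[e^{-B},e^B]$. Apply symmetrization, contract the logarithm, remove the convex hull, and contract the exponential. Together with bounded differences, this gives
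$$\mathbb E\max_\phi|\tilde R-R_{\rm sm}|\le C_B\sqrt{D/(Lr)}\le C_B\rho.$$

Condition on the pool, and write $\mu_j=\mathbb E_{P_j}\phi$. The identity $\ln y=\min_{u>0}(\ln u+y/u-1)$ is attained at $u=y$. Since $u_W\in\mathcal U$, it yields
$$\tilde R(\phi)=\min_{u\in\mathcal U}\Big[\mathbb E_{\hat P}\ln u(\phi)-1-\frac1L\sum_jF_{\phi,u}(\mu_j)\Big].$$
As in (6), the error of $\hat S(\phi,u)$ for the last average is $X(F_{\phi,u})$, where
$$X(f)=\sum_{j,l}e_l(j)\big(f(\hat\mu_{j,l})-f(\mu_j)\big).$$

**One Lipschitz function.** If $f$ is 1-Lipschitz, then
$$|\mathbb EX(f)|\le2^{-K},\qquad\|X(f)-\mathbb EX(f)\|_{\psi_2}\le C\|q\|_2.\tag{13}$$
Indeed, $\|\hat\mu_{j,l}-\mu_j\|$ has conditional mean at most $2^{-l}$ and subgaussian norm at most $C2^{-l}$. Only level $K$ contributes to $\mathbb EX(f)$, which gives the first bound. Given $\pi$, independence across classes bounds the subgaussian norm of the noise by $C\|q\|_2$.

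The conditional mean given $\pi$ is a permutation sum whose $j$th term is bounded by $q_j$. Reveal the values $\pi(j)$ in order of decreasing $q_j$. Two possible values at one step can be coupled by a transposition with a later position, which changes the sum by at most $4q_j$. Azuma's inequality completes the proof of (13).

**Uniformity in the normalizer.** The function $F_{\phi,u}$ is $B$-Lipschitz, and its gradient is the maximizing $W$. The objectives for $u$ and $u'$ are $\gamma$-strongly concave. Their gradients in $W$ differ by at most $e^{3B}\|u(\phi)-u'(\phi)\|_{L^2(\hat P)}$. Hence $F_{\phi,u}-F_{\phi,u'}$ has Lipschitz constant at most
$$\gamma^{-1}e^{3B}\,\|u(\phi)-u'(\phi)\|_{L^2(\hat P)}.$$
Since $X$ is linear, (13) shows that the centered process $u\mapsto X(F_{\phi,u})$ has subgaussian increments in this metric, with constant $A=C_{B,\gamma}\|q\|_2$.

The set $\{u(\phi):u\in\mathcal U\}\subset L^2(\hat P)$ has diameter at most $e^B$. Its Gaussian width is at most $Be^B$, by the Sudakov–Fernique inequality. Talagrand's comparison theorem states that the oscillation of such a process is at most $CA(\text{width}+t\cdot\text{diameter})$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

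Combine this with (13) at one fixed $u$, take a union bound over $\Phi$, and use (12). We obtain
$$\mathbb E\max_\phi\sup_u|X(F_{\phi,u})|\le B2^{-K}+C_{B,\gamma}\sqrt D\,\|q\|_2\le C_{B,\gamma}\,\rho\sqrt{\ln L}.$$
The excess risk is at most twice the sum of this error and the error from replacing $\bar P$ by $\hat P$. ∎
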